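# Pooled Cross-validation for the Heterogeneous Treatment Effect from a Randomized Trial and Real-world Data: Unbounded Harm and a Sharp Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integrative estimators of the heterogeneous treatment effect fit the effect and a bias function jointly to a randomized trial and real-world data. We ask what happens to the estimated effect when the smoothing parameters are chosen by generalized cross-validation on the pooled sample. Consider the penalized sieve estimator of Mao, Yang, and Wang (2025), with $n_1=o(n)$ trial subjects among $n$, $p$ covariates, and penalties of order $m$. We show that its worst-case squared error has exact order $n^{p/(2m+p)}/n_1$, which increases with the amount of real-world data. When $n\gg n_1^{1+2m/p}$, the estimator approaches a multiple of the real-world regression function plus a polynomial, whatever the true effect is. We then add a third tuning parameter, the cross term of the two penalties, and balance the two designs. The same pooled criterion now gives an error that is asymptotically at most $(3+\sqrt5)/2$ times the risk of the optimally tuned trial-only estimator, however rough the bias function is. No smaller constant is valid for all penalty orders.

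**KEY WORDS**: Bias function; Generalized cross-validation; Heterogeneous treatment effect; Negative transfer; Oracle inequality.

## 1 Introduction

A randomized clinical trial (RCT) identifies the heterogeneous treatment effect (HTE) but is rarely large enough to estimate it well. Real-world data (RWD) are plentiful but biased. One way to use both is to model the bias as an unknown function of the covariates (Kallus, Puli, and Shalit, 2018; Wu and Yang, 2022).

Mao, Yang, and Wang (2025), hereafter MYW, developed this approach for right-censored outcomes. They penalize the roughness of the HTE and of the bias function separately, and they allow any proxy outcome in the RWD, choosing the truncated follow-up time. Their theory treats deterministic smoothing parameters and comparable sample sizes. Their implementation selects the parameters by generalized cross-validation (GCV), and their application combines 694 trial patients with 17,995 registry patients. A pooled criterion is then mostly a measure of how well the proxy is predicted. How much can such a criterion harm the HTE?

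The theory of GCV does not answer this question. Craven and Wahba (1979), Li (1986), and Kneip (1994) proved optimality of GCV and related rules for the total prediction loss. Evgeniou, Micchelli, and Pontil (2005) used matrix-valued penalties for several regression tasks. Solnon, Arlot, and Bach (2012) proved oracle inequalities for selecting the matrix, again for the loss summed over tasks. Solnon (2013) compared summed oracle risks. He noted that a summed gain does not guarantee a gain on each task, and that restricting two penalty coefficients to be nonnegative can exclude the best matrix. Even an asymptotically exact inequality for the sum says little about a component whose optimal risk is of smaller order.

Other methods protect the target by construction. Matsuda (2022) showed that a blockwise Efron–Morris estimator adapts sharply to all linear combinations of several Gaussian sequences. Cai and Pu (2024) and Lin and Reimherr (2024) constructed adaptive transfer estimators, and Jung and Yang (2026) validated fusion estimators against the HTE risk itself. We know of no result that determines the price that one component pays for pooled tuning.

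This paper determines that price for two penalties. For the two-parameter penalty of MYW, it grows as a power of $n/n_1$ and ends in inconsistency. For the penalty with a cross term, it is at most $(3+\sqrt5)/2\approx2.618$, and this constant is sharp over penalty orders. Thus, enlarging the family over which GCV searches is what makes GCV safe.

Section 2 describes the model, and Section 3 defines the two estimators. Section 4 states the results, and Section 5 discusses their limits. Technical conditions and all proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Notations and data structure

Let $S=1$ indicate the RCT and $S=0$ the RWD, with sample sizes $n_1\le n_0$ and $n=n_1+n_0$. The covariate $X$ lies in a bounded domain $\Omega\subset\mathbb R^p$. For potential failure times $T(0),T(1)$ and a horizon $L$, the HTE is
$$\tau_0(x)=E\{T(1)\wedge L-T(0)\wedge L\mid X=x,S=1\}.$$
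MYW attach a pseudo-outcome $D$ to each subject. In the RCT, it is an augmented inverse probability weighted transformation of the censored data. In the RWD, it is the observed time truncated at $L$. We use only the resulting regression model,
$$E(D\mid X,S)=\tau_0(X)+(1-S)\lambda_0(X),\tag{2.1}$$
where $\lambda_0$ is the bias function. We call $g_0=\tau_0+\lambda_0$ the proxy mean.

All statements are conditional on the covariates. If the nuisance functions and weights are fitted on an independent sample, we condition on it as well, and $\tau_0$ then denotes the trial mean of the estimated pseudo-outcome. The functions and designs may depend on $n$. The constants $c,C>0$ depend only on $m$, $p$, $\Omega$, and the constants in the assumptions. We write $a\asymp b$ if $cb\le a\le Cb$, and "w.h.p." for "with probability tending to one."

### 2.2 Weights, sieve, and trial-only benchmark

Let $\sigma_i^2$ be working variances, put $\zeta_i=\{D_i-E(D_i\mid X_i,S_i)\}/\sigma_i$, and fix $c_0\ge1$.

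**Assumption 1.** (i) The $\zeta_i$ are independent with sub-Gaussian norms at most $c_0$, and $\max_i|E\zeta_i^2-1|\to0$. (ii) The quantities $\sigma_i$, $\sigma_i^{-1}$, $\|\tau_0\|_\infty$, and $\|g_0\|_\infty$ are at most $c_0$.

Define $\|f\|_{(s)}^2=n_s^{-1}\sum_{S_i=s}\sigma_i^{-2}f(X_i)^2$. Let $\Phi_n$ be a linear sieve of dimension $r=o(n)$. For $m>p/2$, let
$$J(f,h)=\sum_{|k|=m}\frac{m!}{k_1!\cdots k_p!}\int_\Omega f^{(k)}h^{(k)},\qquad J(f)=J(f,f).$$
The null space of $J$ in $\Phi_n$, denoted by $\mathcal N$, consists of polynomials of degree less than $m$.

The trial-only smoother is $H_\gamma y=\arg\min_{f\in\Phi_n}\{\|y-f\|_{(1)}^2+\gamma J(f)\}$. Our benchmark is
$$R_{\rm rct}=\min_{0\le\gamma\le\infty}\big\{\|\tau_0-H_\gamma\tau_0\|_{(1)}^2+n_1^{-1}\operatorname{tr}H_\gamma^2\big\}.$$
Up to a factor $1+o(1)$, this is the risk of the trial-only estimator tuned with knowledge of $\tau_0$.

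## 3 Estimation methodology

With a common sieve and penalty order, the estimator of MYW minimizes
$$\sum_{i=1}^n\sigma_i^{-2}\{D_i-\tau(X_i)-(1-S_i)\lambda(X_i)\}^2+n\{\gamma_1J(\tau)+\gamma_0J(\lambda)\}\tag{3.1}$$
over $\Phi_n^2$. Let RSS be the sum of squares at the fit, and let df be the trace of the hat matrix. MYW do not display their criterion, and we take the usual one,
$$\mathrm{GCV}=\mathrm{RSS}/(n-\mathrm{df})^2.$$
Let $\widehat\tau_{\rm two}$ be the HTE estimator at a minimizer of GCV over $(\gamma_1,\gamma_0)\in[n^{-c_0},n^{c_0}]^2$.

The second estimator uses the matrix penalty
$$n\{\gamma_1J(\tau)+2\gamma_2J(\tau,\lambda)+\gamma_0J(\lambda)\},\qquad\gamma_0,\gamma_1\ge0,\quad\gamma_2^2\le\gamma_0\gamma_1.\tag{3.2}$$
It also uses a balancing step. Let $\check\tau$ and $\check g$ be the coefficient vectors of the unpenalized fits to the RCT and the RWD, and let $\mathcal I_s$ be the Gram matrix of $n_s\|\cdot\|_{(s)}^2$. With $g=\tau+\lambda$, the sum of squares in (3.1) equals
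$$\mathrm{RSS}_0+(\check\tau-\tau)^{\rm T}\mathcal I_1(\check\tau-\tau)+(\check g-g)^{\rm T}\mathcal I_0(\check g-g),\tag{3.3}$$
where $\mathrm{RSS}_0$ is the residual sum of squares of the unpenalized fits.

Let $\kappa$ be the largest number with $\kappa\mathcal I_1\preceq\mathcal I_0$. In (3.3), replace $\mathcal I_0$ by $\kappa\mathcal I_1$, and add to $\check g$ an independent $N\{0,(\kappa\mathcal I_1)^{-1}-\mathcal I_0^{-1}\}$ vector. This changes nothing when the two Gram matrices are proportional. Under Conditions S2–S3 below, $\kappa\asymp n_0/n_1$, so it costs at most a constant factor of the real-world information.

Let $\widehat\tau_{\rm three}$ be the resulting HTE estimator when GCV is minimized over (3.2), including the limits in which the penalty is infinite in some direction.

## 4 Asymptotic properties

Appendix B lists four conditions. Condition S1 concerns the spectrum of the penalty. Conditions S2 and S3 say that the real-world and trial norms, respectively, are equivalent to the $L_2$ norm on the sieve. Condition S4 asks that the sieve approximation errors tend to zero, at no particular rate.

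Let $\mathcal B_n(b)$ be the set of functions that are bounded by $c_0$ and lie within uniform distance $c_0n^{-m/(2m+p)}$ of some $f\in\Phi_n$ with $J(f)\le b^2$. Write $\mathcal B_n=\mathcal B_n(c_0)$ for this sieve version of a Sobolev ball, and put
$$\chi_n=n^{p/(2m+p)}/n_1.$$

**Theorem 4.1.** Suppose that Assumption 1 and Conditions S1–S2 hold, $n_1/n\to0$, and $r/n^{p/(2m+p)}\to\infty$. Let $g_0\in\mathcal B_n$ be arbitrary.

(i) Under Condition S3, every $\tau_0\in\mathcal B_n$ satisfies $\|\widehat\tau_{\rm two}-\tau_0\|_{(1)}^2\le C\chi_n$ w.h.p.

(ii) Under Condition S3, some $\tau_0\in\mathcal B_n$ satisfies $\|\widehat\tau_{\rm two}-\tau_0\|_{(1)}^2\ge c\chi_n$ w.h.p.

(iii) If $\chi_n\to\infty$, then for every $\tau_0\in\mathcal B_n$,
$$\min_{0\le\omega\le1,\ \pi\in\mathcal N}\|\widehat\tau_{\rm two}-\omega g_0-\pi\|_{L_2}=o_P(1).$$

The trial-only rate on $\mathcal B_n$ is $n_1^{-2m/(2m+p)}$. Parts (i) and (ii) show that the RWD multiply it by $(n/n_1)^{p/(2m+p)}$, for every smooth proxy mean. In part (iii), with the proxy of MYW, the estimated heterogeneity is a rescaled map of mean follow-up time plus a polynomial.

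The cause is visible in the identity
$$\gamma_1J(\tau)+\gamma_0J(g-\tau)=(\gamma_1+\gamma_0)J(\tau-\omega g)+\widetilde\gamma J(g),\tag{4.1}$$
where $\omega=\gamma_0/(\gamma_1+\gamma_0)$ and $\widetilde\gamma=\gamma_1\gamma_0/(\gamma_1+\gamma_0)$. Only the trial is informative about $\tau-\omega g$. Yet this function is always penalized more heavily than $g$, whose penalty is set by the much larger real-world sample.

**Remark 4.1.** The proof uses GCV only through its optimality for the pooled risk. Any rule that is optimal for that risk up to a constant has the same defect. Theorem 4.1 does not contradict MYW, who assume that $n_1/n$ has a positive limit.

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1=(3+\sqrt5)/2$.

**Theorem 4.2.** Suppose that Assumption 1 and Conditions S1–S4 hold. For every $\epsilon>0$, w.h.p.,
$$\|\widehat\tau_{\rm three}-\tau_0\|_{(1)}^2\le(\varphi^2+\epsilon)R_{\rm rct}+C_\epsilon\frac{\log n}{n_1}.$$

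There is no bound here on $n_0/n_1$ or on $J(\lambda_0)$. The trial may therefore contribute a vanishing fraction of the pooled risk, smaller even than the random fluctuation of the criterion. Theorems 4.1(ii) and 4.2 both cover proportional designs, where balancing does nothing, so the improvement is due to the cross term.

**Theorem 4.3.** For every $\epsilon>0$, there are an order $m$ and a sequence of models (2.1) satisfying the hypotheses of Theorem 4.2, with identical designs in the two sources and $n_1R_{\rm rct}/\log n\to\infty$, such that w.h.p.
$$\|\widehat\tau_{\rm three}-\tau_0\|_{(1)}^2\ge(\varphi^2-\epsilon)R_{\rm rct}.$$

Finally, the estimator still borrows from the RWD when the bias is simple.

**Corollary 4.1.** Suppose that Assumption 1 and Conditions S1–S3 hold, $g_0\in\mathcal B_n$, and $\lambda_0\in\mathcal B_n(b)$ for an unknown $b=b_n\ge0$. Then, w.h.p.,
$$\|\widehat\tau_{\rm three}-\tau_0\|_{(1)}^2\le C\Big\{n^{-\frac{2m}{2m+p}}+b^{\frac{2p}{2m+p}}n_1^{-\frac{2m}{2m+p}}+\frac{\log n}{n_1}\Big\}.$$

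Bounds of this form are familiar from offset transfer learning (Cai and Pu, 2024; Lin and Reimherr, 2024). The corollary shows that pooled GCV attains one without further tuning.

## 5 Discussion

Separate penalties on the HTE and the bias function tie the smoothing of the trial to that of the RWD. Under pooled tuning, this tie makes a large registry harmful. The cross term removes it, and the remaining price of using the pooled criterion is the factor $\varphi^2$. Theorem 4.3 shows that an analyst who cannot accept this factor needs a different criterion or estimator.

Several questions remain. The constant $\varphi^2$ is the best one valid for all orders, but we have not found the best constant for a fixed $m$. We do not know whether balancing can be dropped for nonproportional designs, and we have not treated unequal penalty orders. The results are asymptotic, assume global minimization of GCV, and are not accompanied by simulations. They do not quantify the error in the lung cancer analysis of MYW.

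## Appendices

Appendix A reduces both estimators to a common form, and Appendix B gives the conditions. Appendix C proves the deterministic inequality behind the constant $\varphi^2$. Appendix D controls the noise, and Appendix E proves the results of Section 4.

### Appendix A: Technical details and notations

**A.1 Reduced data.** Let $\tau_n$ and $g_n$ be the projections of $\tau_0$ and $g_0$ onto $\Phi_n$ in $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(0)}$, respectively. Unsubscripted norms are Euclidean or operator norms.

For either estimator, write the unpenalized fits in coordinates that are orthonormal for its sum of squares. This gives a vector $z=\theta+\xi$ of dimension at most $2r$, where $\theta$ represents $(\tau_n,g_n)$ and $\|\theta\|^2\le Cn$. The noise is $\xi=U\zeta$ with $UU^{\rm T}=I$, where $\zeta$ collects the $\zeta_i$ and any standard normal variables used in balancing. Thus $\Sigma=\operatorname{Cov}(\xi)$ satisfies $\|\Sigma-I\|\to0$.

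Each choice of penalty gives a fit $Kz$ with $0\preceq K\preceq I$, $\mathrm{df}=\operatorname{tr}K$, and $\mathrm{RSS}=\mathrm{RSS}_0+\|(I-K)z\|^2$. Let $\widehat K$ be the GCV choice, and define the pooled risk
$$\mathcal R(K)=\|(I-K)\theta\|^2+\operatorname{tr}K^2.$$

**A.2 The three-parameter family.** Take a basis of $\Phi_n$ that is orthonormal for $n_1\|\cdot\|_{(1)}^2$ and orthogonal for $J$. Then $\mathcal H=\{H_\gamma:0\le\gamma\le\infty\}$ is a totally ordered family of diagonal matrices between $0$ and $I$. Arrange $z$ as the $r\times2$ matrix
$$Z=(\check\tau,\sqrt\kappa\,\check g)=\Theta+\Xi,\qquad\Theta=(\tau_n,\sqrt\kappa\,g_n).$$
The columns of $\Xi$ are independent.

In the variables $(\tau,\sqrt\kappa\,g)$, the penalty (3.2) still ranges over all positive semidefinite $2\times2$ matrices. Diagonalizing the matrix, as in Solnon, Arlot, and Bach (2012), shows that the available fits are exactly
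$$H_1Zu_1u_1^{\rm T}+H_2Zu_2u_2^{\rm T},$$
where $H_1,H_2$ are any two members of $\mathcal H$ and $(u_1,u_2)$ is any orthonormal basis of $\mathbb R^2$. From now on, these symbols denote the selected values, labeled so that $H_1\preceq H_2$.

Write $G[u]=u^{\rm T}Gu$, $V(H)=\operatorname{tr}H^2$, and $V_k=V(H_k)$. For $H\preceq H'$, put
$$G(H,H')=\Theta^{\rm T}\{(I-H)^2-(I-H')^2\}\Theta\succeq0.$$
For $e=x_1u_1+x_2u_2$, define the quadratic form
$$\mathcal R_e=\Big\|\sum_{k=1}^2x_k(I-H_k)\Theta u_k\Big\|^2+x_1^2V_1+x_2^2V_2.$$
With $e_1=(1,0)^{\rm T}$ and $e_2=(0,1)^{\rm T}$, the HTE corresponds to $\mathcal R_{e_1}$.

### Appendix B: Conditions

Put $\nu=p/(2m)<1$.

**Condition S1.** The space $\mathcal N$ is nonzero and does not depend on $n$, and $\|\cdot\|_{(1)}$ is a norm on it. For $f\in\Phi_n$, $\min_{\pi\in\mathcal N}\|f-\pi\|_\infty^2\le CJ(f)$. The eigenvalues $\rho_1\le\dots\le\rho_r$ of $J$ relative to $\|\cdot\|_{L_2}^2$ on $\Phi_n$ satisfy $\rho_j\asymp j^{1/\nu}$ for $j>\dim\mathcal N$.

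**Condition S2.** $\|f\|_{(0)}\asymp\|f\|_{L_2}$ on $\Phi_n$.

**Condition S3.** $\|f\|_{(1)}\asymp\|f\|_{L_2}$ on $\Phi_n$.

**Condition S4.** $\|\tau_n-\tau_0\|_{(1)}+\|g_n-g_0\|_{(0)}\to0$.

Condition S1 collects standard properties of trigonometric sieves and of tensor B-splines with equally spaced knots. For these sieves, Conditions S2–S3 hold for random designs w.h.p. if the covariate densities are bounded above and below and $r\log r=o(n_s)$. Condition S4 is automatic for the classes $\mathcal B_n(b)$.

Let $N(\gamma)=\min\{r,1+\gamma^{-\nu}\}$. Comparison with an integral gives
$$\sum_j(1+\gamma\rho_j)^{-1}\asymp\sum_j(1+\gamma\rho_j)^{-2}\asymp N(\gamma).\tag{B.1}$$
By the min–max principle, the same holds for the eigenvalues of $J$ relative to any equivalent norm. In particular, $\operatorname{tr}H_\gamma\asymp V(H_\gamma)\asymp N(\gamma)$ under Condition S3.

### Appendix C: Proposition

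**Proposition S1.** Let $0\le\epsilon\le1$ and $\eta\ge0$. Suppose that the following hold for all $H\in\mathcal H$.

(a) If $H\preceq H_2$, then $V_2\le(1+\epsilon)\{V(H)+G(H,H_2)[u_2]\}+\eta$.

(b) If $H\preceq H_2$ and $\|w\|=1$, then
$$V_1+G(H_1,H_2)[u_1]\le(1+\epsilon)\{V(H)+G(H,H_2)[w]\}+\eta.$$

(c) If $H\succeq H_2$, then $V_k+G(H_k,H)[u_k]\le(1+\epsilon)V(H)+\eta$ for $k=1,2$.

Then, for every unit vector $e$ and every $H\in\mathcal H$,
$$\mathcal R_e\le(\varphi^2+C\epsilon)F+C\eta,\qquad F=\|(I-H)\Theta e\|^2+V(H),$$
where $C$ is an absolute constant.

*Proof.* Write $e=x_1u_1+x_2u_2$, and set
$$\alpha=x_1\Theta u_1,\qquad\beta=x_2\Theta u_2,\qquad f=\alpha+\beta=\Theta e,$$
$$A=I-H_2,\qquad B=I-H_1,\qquad M=I-H.$$
Then $\mathcal R_e=\|B\alpha+A\beta\|^2+x_1^2V_1+x_2^2V_2$. Put
$$v=V(H)+\epsilon F+\eta,\qquad F'=v+\|Mf\|^2=(1+\epsilon)F+\eta.$$

*Case 1: $H_1\preceq H\preceq H_2$.* Here $A\preceq M\preceq B$. Let $Q=M^2-A^2$, and write the $2\times2$ matrix $G=\Theta^{\rm T}Q\Theta$ as $\rho I+hh^{\rm T}$, where $\rho\ge0$ is its smaller eigenvalue. Define
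$$a=x_1h^{\rm T}u_1,\qquad d=-h^{\rm T}e,\qquad y=\alpha^{\rm T}(B^2-M^2)\alpha.$$
Then $x_2h^{\rm T}u_2=-(a+d)$, and
$$\|Mf\|^2=\|Af\|^2+\rho+d^2.\tag{C.1}$$

Apply (b) with $w\perp h$, use $V(H)+\rho\le F$, cancel $\rho$, and multiply by $x_1^2$. This gives
$$x_1^2V_1+y+a^2\le x_1^2v.\tag{C.2}$$
By (a), $x_2^2V_2\le(1+\epsilon)(x_2^2v+\beta^{\rm T}Q\beta)$. Hence
$$\frac{\mathcal R_e}{1+\epsilon}\le\|B\alpha+A\beta\|^2+\beta^{\rm T}Q\beta-y-a^2+v=F'-a^2-2\alpha^{\rm T}(M^2-AB)\beta.$$

We use $M^2-AB=Q-A(M-A)-A(B-M)$ and treat the three terms in turn. First,
$$-2\alpha^{\rm T}Q\beta=2a(a+d).$$
Second, $\alpha_j\beta_j\le(\varphi/4)(\alpha_j+\beta_j/\varphi)^2$ in each coordinate, and $0\preceq2A(M-A)\preceq Q$. Since $a-(a+d)/\varphi=(a/\varphi-d)/\varphi$,
$$2\alpha^{\rm T}A(M-A)\beta\le G[x_1u_1+x_2u_2/\varphi]\le\rho+(a/\varphi-d)^2.$$
Third, $\beta=f-\alpha$ and $(B-M)^2\preceq B^2-M^2$ give
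$$2\alpha^{\rm T}A(B-M)\beta\le2\alpha^{\rm T}A(B-M)f\le\|Af\|^2+y.$$

Now use the identity
$$a^2+2ad+\varphi(a/\varphi-d)^2=\varphi(a^2+d^2).$$
Together with (C.1) and (C.2), it yields
$$\frac{\mathcal R_e}{1+\epsilon}\le F'+\varphi\{(a^2+y)+(d^2+\rho+\|Af\|^2)\}\le(1+\varphi)F'=\varphi^2F'.$$

*Case 2: $H\succeq H_2$.* Here $M\preceq A\preceq B$. In coordinate $j$, put
$$t_j=(B_j^2-M_j^2)\alpha_j^2+(A_j^2-M_j^2)\beta_j^2+M_j^2f_j^2=B_j^2\alpha_j^2+A_j^2\beta_j^2+2M_j^2\alpha_j\beta_j.$$
The square $(B_j\alpha_j+A_j\beta_j)^2$ is at most $t_j$ if $\alpha_j\beta_j\le0$, and at most $2t_j$ otherwise. Adding the two inequalities (c) with weights $x_k^2$ gives $\sum_jt_j+x_1^2V_1+x_2^2V_2\le F'$. Thus $\mathcal R_e\le2F'$.

*Case 3: $H\preceq H_1$.* Now write $G=G(H_1,H_2)=\rho I+hh^{\rm T}$, and put $h_1=h^{\rm T}u_1$ and $d=-h^{\rm T}e$. Then $\|Af\|^2+\rho+d^2=\|Bf\|^2\le F$.

Apply (b) first with $(H,e)$, and then with $H_1$ and $w\perp h$. We obtain
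$$V_1+G[u_1]+\|Af\|^2\le F',\qquad h_1^2\le\epsilon(V_1+\rho)+\eta\le\epsilon F'+\eta.$$
By (a) with $H_1$, $V_2\le(1+\epsilon)(V_1+G[u_2])+\eta$. Moreover,
$$\|B\alpha+A\beta\|^2=\|Af+(B-A)\alpha\|^2\le2\|Af\|^2+2x_1^2G[u_1],$$
$$x_2^2G[u_2]=x_2^2\rho+(d+x_1h_1)^2\le x_2^2G[u_1]+\varphi d^2+\varphi^2h_1^2.$$
Therefore
$$\frac{\mathcal R_e-\eta}{1+\epsilon}\le V_1+2\|Af\|^2+2G[u_1]+\varphi d^2+\varphi^2h_1^2\le F'+\varphi F+4h_1^2.$$
The conclusion follows in all three cases. ∎

### Appendix D: Lemmas

Call a family of vectors or matrices with polynomially bounded norms *thin* if, for every fixed $k$, it has an $n^{-k}$-net of size $n^{O(1)}$. Sums and products of thin families are thin, and so is the unit circle.

The family $\mathcal H$ is thin because its total order gives $\|H-H'\|\le|\operatorname{tr}H-\operatorname{tr}H'|$. Hence the three-parameter family is thin.

For the two-parameter family, $z^{\rm T}(I-K_\gamma)z$ is the minimal penalized loss, apart from $\mathrm{RSS}_0$. If $\gamma\le\gamma'\le(1+t)\gamma$ coordinatewise, it follows that
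$$I-K_\gamma\preceq I-K_{\gamma'}\preceq(1+t)(I-K_\gamma).$$
A geometric grid then shows that this family is thin too.

**Lemma S1.** Fix a thin family of vectors $v$ and a thin family of matrices $M$ with $\|M\|\le1$. There is $\ell=C\log n$ such that, w.h.p., all members satisfy
$$|v^{\rm T}\xi|\le\sqrt\ell\,\|v\|+1,\qquad|\xi^{\rm T}M\xi-\operatorname{tr}M\Sigma|\le\sqrt\ell\,\|M\|_F+\ell.$$

*Proof.* For independent centered variables with bounded sub-Gaussian norms, the Hoeffding and Hanson–Wright inequalities (for the latter, see Rudelson and Vershynin, 2013) state that
$$P(|v^{\rm T}\zeta|>t)\le2e^{-ct^2/\|v\|^2},$$
$$P(|\zeta^{\rm T}M\zeta-E\zeta^{\rm T}M\zeta|>t)\le2e^{-c\min(t^2/\|M\|_F^2,\ t/\|M\|)}.$$
Apply them to $U^{\rm T}v$ and $U^{\rm T}MU$, and take a union bound over $n^{-3}$-nets. Since $E\|\xi\|^2=O(r)$, we have $\|\xi\|^2\le n$ w.h.p., and the discretization errors are then $o(1)$. ∎

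We repeatedly use the following consequence of the arithmetic–geometric mean inequality. If $y,y',t\ge0$, $\delta\to0$, and $\epsilon\in(0,1]$ is fixed, then for large $n$,
$$y\le y'+C\{\sqrt{\ell(y+y')}+\delta(y+y')+\ell\}+t\quad\Longrightarrow\quad y\le(1+\epsilon)y'+C_\epsilon\ell+2t.\tag{D.1}$$

The next lemma is a version of the classical pooled optimality of GCV (Li, 1986).

**Lemma S2.** Suppose that Assumption 1 and Condition S4 hold and $\min_K\mathcal R(K)=o(n)$. There is a deterministic $\delta\to0$ with $\delta\ge\|\Sigma-I\|$ such that the following hold w.h.p.

(i) $\widehat K$ minimizes $\|(I-K)z\|^2+2\widehat\varsigma\operatorname{tr}K$ for some $\widehat\varsigma$ with $|\widehat\varsigma-1|\le\delta$.

(ii) For every $K$ in the family,
$$\mathcal R(\widehat K)\le\mathcal R(K)+C\big[\ell^{1/2}\{\mathcal R(\widehat K)+\mathcal R(K)\}^{1/2}+\ell+\delta\operatorname{tr}(\widehat K+K)\big].$$

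(iii) For a given orthogonal projection $P$, put $\mathcal R^P=\|P(I-\widehat K)\theta\|^2+\|P\widehat K\|_F^2$. Then
$$\big|\|P(\widehat Kz-\theta)\|^2-\mathcal R^P\big|\le C\{\sqrt{\ell\mathcal R^P}+\ell+\delta\mathcal R^P\}.$$

*Proof.* Put $\widehat\varsigma=\mathrm{RSS}(\widehat K)/(n-\operatorname{tr}\widehat K)$. Minimality of GCV and $(1+t)^2\ge1+2t$ give
$$\mathrm{RSS}(K)\ge\mathrm{RSS}(\widehat K)\Big(\frac{n-\operatorname{tr}K}{n-\operatorname{tr}\widehat K}\Big)^2\ge\mathrm{RSS}(\widehat K)+2\widehat\varsigma(\operatorname{tr}\widehat K-\operatorname{tr}K).$$
This is the minimizing property in (i).

By Condition S4 and $r=o(n)$, $\mathrm{RSS}_0^{1/2}$ differs from $(\sum_{i\le n}\zeta_i^2)^{1/2}$ by $o_P(\sqrt n)$. Thus $\mathrm{RSS}_0/n\to1$ in probability. If $K^*$ minimizes $\mathcal R$, then
$$\frac{\mathrm{RSS}_0}{n}\le\widehat\varsigma\le n\,\mathrm{GCV}(K^*)\le\frac{n\{\mathrm{RSS}_0+2\mathcal R(K^*)+2\|\xi\|^2\}}{(n-2r)^2}.$$
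Both bounds tend to one in probability, which proves (i).

The criterion in (i), minus $\|\xi\|^2$, equals
$$\mathcal R(K)+2\xi^{\rm T}(I-K)^2\theta-\{\xi^{\rm T}(2K-K^2)\xi-\operatorname{tr}(2K-K^2)\}+2(\widehat\varsigma-1)\operatorname{tr}K.$$
Lemma S1 and $\|2K-K^2\|_F^2\le4\operatorname{tr}K^2$ give (ii).

For (iii), put $b=P(I-K)\theta$ and expand
$$\|P(Kz-\theta)\|^2=\|b\|^2-2(Kb)^{\rm T}\xi+\xi^{\rm T}KPK\xi.$$
Apply Lemma S1 uniformly in $K$, using $\|Kb\|\le\|b\|$ and $\|KPK\|_F^2\le\operatorname{tr}KPK=\|PK\|_F^2$. ∎

The error in Lemma S2(ii) involves the whole pooled risk and can exceed the trial risk. The next lemma shows that this large error cancels in the comparisons needed for Proposition S1.

**Lemma S3.** Under the hypotheses of Theorem 4.2, for each $\epsilon\in(0,1]$, conditions (a)–(c) of Proposition S1 hold w.h.p. with
$$\eta=C_\epsilon\ell+C\delta\mathcal R_{e_1}.$$

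*Proof.* Lemma S2 applies because $\mathcal R(I)=2r=o(n)$. By its part (i), the selected values minimize $\operatorname{cr}(H_1,u_1)+\operatorname{cr}(H_2,u_2)$, where
$$\operatorname{cr}(H,u)=\|(I-H)Zu\|^2+2\widehat\varsigma\operatorname{tr}H.$$

For each nonrandom $H$, let $\Gamma(H)=\Xi^{\rm T}(2H-H^2)\Xi$, and define
$$W(H)=E\Gamma(H)-\Gamma(H),\qquad\Delta(H)=\{2\widehat\varsigma\operatorname{tr}H-V(H)\}I-E\Gamma(H).$$
The matrix $\Delta(H)$ is diagonal because the columns of $\Xi$ are independent. By Lemma S1 and (B.1), uniformly in $H$,
$$\|W(H)\|\le C\{\sqrt{\ell V(H)}+\ell\},\qquad\|\Delta(H)\|\le C\delta V(H).$$

For $H\preceq H'$, the matrix $Q=(I-H)^2-(I-H')^2$ lies between $0$ and $I$, so $\|Q\Theta u\|^2\le G(H,H')[u]$. Expanding the squares and applying Lemma S1 to the linear term gives, uniformly in $H$, $H'$, and unit $u$,
$$\begin{aligned}\operatorname{cr}(H,u)-\operatorname{cr}(H',u)={}&G(H,H')[u]+V(H)-V(H')\\&+(W+\Delta)(H)[u]-(W+\Delta)(H')[u]\\&+O\big(\sqrt{\ell\,G(H,H')[u]}+1\big).\end{aligned}\tag{D.2}$$
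The inequalities $\operatorname{cr}(H_k,u_k)\le\operatorname{cr}(H,u_k)$, with (D.1) and (D.2), give (a) and (c) with $\eta=C_\epsilon\ell$.

For (b), compare the selected fit with the fit that applies $H$ in direction $w$ and $H_2$ in direction $w^\perp$. The sum $\operatorname{cr}(H_2,u)+\operatorname{cr}(H_2,u^\perp)$ does not depend on $u$. Hence
$$\operatorname{cr}(H_1,u_1)-\operatorname{cr}(H_2,u_1)\le\operatorname{cr}(H,w)-\operatorname{cr}(H_2,w).$$
Put $y=V_1+G(H_1,H_2)[u_1]$ and $y'=V(H)+G(H,H_2)[w]$. By (D.2), the premise of (D.1) holds with
$$t=\big|(W+\Delta)(H_2)[u_1]-(W+\Delta)(H_2)[w]\big|.$$

To bound $t$, let $s=w^{\rm T}u_2$. Let $H'$ be the larger of $H$ and $H_1$, and put $G'=G(H',H_2)$. Since $su_2=w-(w^{\rm T}u_1)u_1$,
$$s^2G'[u_2]\le2G'[w]+2G'[u_1]\le2(y+y').$$
Inequality (a), applied to $H'$ with $\epsilon=1$, now gives
$$s^2V_2\le C(y+y'+\ell).\tag{D.3}$$
The eigenvalues of $u_1u_1^{\rm T}-ww^{\rm T}$ are $\pm s$. Thus the contribution of $W$ to $t$ is at most
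$$2|s|\,\|W(H_2)\|\le C\{\sqrt{\ell(y+y')}+\ell\}.$$
Because $\Delta$ is diagonal, its contribution is at most
$$C\delta V_2\,|(e_2^{\rm T}u_1)^2-(e_2^{\rm T}w)^2|\le C\delta V_2\{(e_2^{\rm T}u_1)^2+s^2\}.$$
Finally, $V_2(e_2^{\rm T}u_1)^2=V_2(e_1^{\rm T}u_2)^2\le\mathcal R_{e_1}$. Inequalities (D.3) and (D.1) then give (b). ∎

### Appendix E: Proofs

#### E.1 Proof of Theorem 4.1

Put $N_n=n^{p/(2m+p)}$ and $\gamma^*=N_n/n$, so that $(\gamma^*)^{-\nu}=N_n$. Write $\widehat\tau=\widehat\tau_{\rm two}$, and let $\widehat g$ be the fitted proxy mean.

*Step 1: Degrees of freedom.* The nonzero eigenvalues of $K$ are those of the form $n_1\|\tau\|_{(1)}^2+n_0\|g\|_{(0)}^2$ relative to the same form plus the penalty. On the subspace $\{\tau=\omega g\}$, the penalty is $n\widetilde\gamma J(g)$ by (4.1). The min–max principle and (B.1) give $\operatorname{tr}K^2\ge cN(\widetilde\gamma)$.

Conversely, (4.1) and $\gamma_1\ge\widetilde\gamma$ show that the penalty is at least $n\widetilde\gamma\{J(\tau)+J(g)\}/2$. So $\operatorname{tr}K$ is at most the sum of the traces of two separate smoothers. The real-world trace is at most $CN(\widetilde\gamma)$. The trial trace is at most $CN(\widetilde\gamma)$ under Condition S3, and at most $n_1\le N_n$ in part (iii). In all cases,
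$$cN(\widetilde\gamma)\le\operatorname{tr}K^2\le\operatorname{tr}K\le C\{N(\widetilde\gamma)+N_n\}.\tag{E.1}$$

*Step 2: Upper bound.* Take $\gamma_1=\gamma_0=\gamma^*$. The squared bias is at most the noiseless penalized loss at the approximants in the definition of $\mathcal B_n$, which is at most $CN_n$. With (E.1), this gives $\min\mathcal R\le CN_n$.

Lemma S2, (E.1), and (D.1) imply that, w.h.p., $\mathcal R(\widehat K)\le CN_n$ and
$$n_1\|\widehat\tau-\tau_0\|_{(1)}^2+n_0\|\widehat g-g_0\|_{(0)}^2\le CN_n.\tag{E.2}$$
This proves (i). Passing through the approximant of $g_0$, we also get $\|\widehat g-g_0\|_{L_2}^2\le C\gamma^*$. Under Condition S3, the same bound holds for $\|\widehat g-g_0\|_{(1)}^2$.

*Step 3: Forced oversmoothing.* From here on, the smoothing parameters are the selected ones. By (E.1), $N(\widetilde\gamma)\le CN_n$. Since $r/N_n\to\infty$, this forces $\widetilde\gamma\ge c\gamma^*$. Hence
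$$\bar\gamma:=n(\gamma_1+\gamma_0)/n_1\ge\gamma':=c_1\chi_n,$$
where $c_1>0$ does not depend on $\tau_0,g_0\in\mathcal B_n$. By (4.1), minimizing over $\tau$ with $g=\widehat g$ fixed gives
$$\widehat\tau=\omega\widehat g+H_{\bar\gamma}(D-\omega\widehat g),\tag{E.3}$$
where $D$ is restricted to the trial.

*Step 4: Proof of (ii).* Condition S3 implies $r\le n_1$, so $\chi_n\to0$. Let $j=\lceil\chi_n^{-\nu}\rceil$. Then $j\to\infty$, and $j=o(N_n)$ because $\chi_n^{-\nu}=(n_1/n)^\nu N_n$. The $j$th and $(j+1)$th eigenvalues of $J$ relative to $\|\cdot\|_{(1)}^2$ are therefore of order $1/\chi_n$.

In the span of the two eigenfunctions, choose $f$ with $\|f\|_{(1)}=1$ and
$$\langle(I-H_{\gamma'})f,(I-H_{\gamma'})g_0\rangle_{(1)}=0.$$
Set $\tau_0=c_2\chi_n^{1/2}f$. Then $J(\tau_0)\le Cc_2^2$, and Conditions S1 and S3 give $\|\tau_0\|_\infty\le Cc_2$. Thus $\tau_0\in\mathcal B_n$ for a small constant $c_2$. By (E.3),
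$$\widehat\tau-\tau_0=-(I-H_{\bar\gamma})(\tau_0-\omega g_0)+\omega(I-H_{\bar\gamma})(\widehat g-g_0)+H_{\bar\gamma}(D-\tau_0).$$

The smoothers commute and decrease in $\gamma$. So the first term has squared trial norm at least
$$\|(I-H_{\gamma'})(\tau_0-\omega g_0)\|_{(1)}^2\ge\|(I-H_{\gamma'})\tau_0\|_{(1)}^2\ge c\chi_n.$$
The second has squared norm at most $C\gamma^*=o(\chi_n)$. The third has squared norm at most $\|H_{\gamma'}(D-\tau_0)\|_{(1)}^2$, whose mean is at most $C\chi_n^{-\nu}/n_1=o(\chi_n)$. This proves (ii).

*Step 5: Proof of (iii).* Put $h=\widehat\tau-\omega\widehat g$, and choose $\pi\in\mathcal N$ with $\|h-\pi\|_\infty^2\le CJ(h)$. The normal equation for (E.3), tested against $h-\pi$, gives
$$\bar\gamma J(h)=\langle D-\widehat\tau,h-\pi\rangle_{(1)}\le C\|D-\widehat\tau\|_{(1)}J(h)^{1/2}.$$
By (E.2), $\|D-\widehat\tau\|_{(1)}=O_P(\chi_n^{1/2})$. Hence $J(h)=O_P(1/\chi_n)$, and
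$$\|\widehat\tau-\omega g_0-\pi\|_{L_2}\le CJ(h)^{1/2}+\|\widehat g-g_0\|_{L_2}=o_P(1).\qquad∎$$

#### E.2 Proof of Theorem 4.2

Let $F^*(f)=\min_{H\in\mathcal H}\{\|(I-H)f\|^2+V(H)\}$. Lemma S3 and Proposition S1 with $e=e_1$ give, w.h.p.,
$$\mathcal R_{e_1}\le(\varphi^2+C\epsilon)F^*(\tau_n)+C_\epsilon\ell+C\delta\mathcal R_{e_1}.$$
The last term is absorbed on the left because $\delta\to0$. Apply Lemma S2(iii) with the projection onto the first column, and then (D.1), to obtain
$$n_1\|\widehat\tau_{\rm three}-\tau_n\|_{(1)}^2\le(\varphi^2+C\epsilon)F^*(\tau_n)+C_\epsilon\ell.$$
By orthogonality, adding $n_1\|\tau_n-\tau_0\|_{(1)}^2$ to the left side gives $n_1\|\widehat\tau_{\rm three}-\tau_0\|_{(1)}^2$. Adding it to $F^*(\tau_n)$ gives $n_1R_{\rm rct}$. Rescaling $\epsilon$ completes the proof. ∎

#### E.3 Proof of Theorem 4.3

*Step 1: The model.* Take $p=1$, $\Omega=[0,1]$, $n_0=n_1$, and design points $i/n_1$ in both sources. Take $\sigma_i=1$ and any errors satisfying Assumption 1. Let $\Phi_n$ be the trigonometric polynomials of degree at most $n_1^{1/2}$. Then Conditions S1–S3 hold and $\kappa=1$.

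Put $j_n=\lfloor n_1^{1/3}\rfloor$. Index $\mathcal H$ by $t\in[0,\infty]$ so that $I-H$ multiplies each positive frequency $xj_n$ by
$$\psi_m(x,t)=\frac{x^{2m}}{x^{2m}+t^{2m}}.$$
The variance $V(H)$ increases in $t$, and $V(H)/(2j_n)\to v_mt$ uniformly for bounded $t$. Here $v_m=\int_0^\infty(1+x^{2m})^{-2}dx$, which tends to one as $m\to\infty$.

Fix $a\in(0,1)$ and an integer $q\ge3$. Choose an orthonormal basis $(w_1,w_2)$ such that
$$e_1=c_qw_1-\varphi q^{-1/2}w_2,\qquad c_q=(1-\varphi^2/q)^{1/2}.$$
Let $\Theta$ have two nonzero rows, at the cosines of frequencies $j_n$ and $qj_n$. Set them equal to $\sqrt{2j_n}\,\vartheta_1^{\rm T}$ and $\sqrt{2j_n}\,\vartheta_q^{\rm T}$, where
$$\vartheta_1=mw_2,\qquad\vartheta_q=aw_1+\sqrt q\,w_2.$$
This defines $\tau_0,g_0\in\Phi_n$, whose supremum norms tend to zero.

*Step 2: The limit $n\to\infty$.* Uniformly for bounded $t_1\le t_2$, the risks $\mathcal R/(2j_n)$ and $\mathcal R_{e_1}/(2j_n)$ converge to the continuous functions
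$$\mathcal P_m=\sum_{k=1}^2\Big\{v_mt_k+\sum_{x\in\{1,q\}}\psi_m(x,t_k)^2(u_k^{\rm T}\vartheta_x)^2\Big\},$$
$$\mathcal Q_m=v_m\sum_{k=1}^2(e_1^{\rm T}u_k)^2t_k+\sum_{x\in\{1,q\}}\Big\{\sum_{k=1}^2(e_1^{\rm T}u_k)\psi_m(x,t_k)u_k^{\rm T}\vartheta_x\Big\}^2.$$
By Lemma S2(ii) and (B.1), $\mathcal R(\widehat K)\le\min\mathcal R+o_P(j_n)$. The selected parameters therefore stay bounded and approach the compact set of minimizers of $\mathcal P_m$. By Lemma S2(iii),
$$\frac{n_1}{2j_n}\|\widehat\tau_{\rm three}-\tau_0\|_{(1)}^2\ge\min_{\arg\min\mathcal P_m}\mathcal Q_m-o_P(1).\tag{E.4}$$

*Step 3: The limit $m\to\infty$.* The choice $t_1=0$, $t_2>q$, $u_1=w_1$ gives $\mathcal P_m\to t_2+a^2$. Hence $\limsup_m\min\mathcal P_m\le q+a^2$.

Take any sequence of minimizers and a convergent subsequence, with limiting cutoffs $\bar t_1\le\bar t_2$. Note that $\psi_m(x,t_1)\ge\psi_m(x,t_2)$. If $\bar t_2<1$, then $\mathcal P_m\to\infty$ because $\|\vartheta_1\|=m$. If $1\le\bar t_2<q$, then $\liminf\mathcal P_m\ge1+a^2+q$. Both are impossible, so $\bar t_2\ge q$, and consequently $\bar t_1\le a^2<1$.

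It follows that $\psi_m(x,t_1)\to1$ for $x=1,q$. Then $m\,u_1^{\rm T}w_2$ stays bounded, so $u_k\to\pm w_k$. The two terms $v_mt_2$ and $\psi_m(q,t_1)^2(u_1^{\rm T}\vartheta_q)^2$ already contribute $\bar t_2+a^2$ in the limit. Thus $\bar t_2=q$, and all other terms of $\mathcal P_m$ vanish. In particular, $\psi_m(q,t_2)\to0$. We conclude that
$$\liminf_{m\to\infty}\ \min_{\arg\min\mathcal P_m}\mathcal Q_m\ge\varphi^2+c_q^2a^2.\tag{E.5}$$

*Step 4: The benchmark.* Use a trial-only cutoff $t\in(1,q)$, and let $t\downarrow1$ after the other limits. This gives
$$\limsup_{m\to\infty}\limsup_{n\to\infty}\frac{n_1R_{\rm rct}}{2j_n}\le1+(e_1^{\rm T}\vartheta_q)^2=1+(\varphi-c_qa)^2.\tag{E.6}$$
For fixed $m$, $n_1R_{\rm rct}/j_n$ is bounded away from zero because $e_1^{\rm T}\vartheta_1\ne0$. Hence $n_1R_{\rm rct}/\log n\to\infty$.

As $a\uparrow1$ and $q\to\infty$, the ratio of the right sides of (E.5) and (E.6) tends to
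$$\frac{\varphi^2+1}{1+\varphi^{-2}}=\varphi^2.$$
Choose $a$ and $q$, then $m$, and apply (E.4). ∎

#### E.4 Proof of Corollary 4.1

Let $x=(1,-\kappa^{-1/2})^{\rm T}$. Then $1\le\|x\|\le C$, $\Theta x=\tau_n-g_n$, and $e_1=x+\kappa^{-1/2}e_2$. Since $e\mapsto\mathcal R_e$ is a nonnegative quadratic form,
$$\mathcal R_{e_1}\le2\|x\|^2\mathcal R_{x/\|x\|}+2\kappa^{-1}\mathcal R_{e_2}.$$
Apply Lemma S3 and Proposition S1 to both terms, and absorb $C\delta\mathcal R_{e_1}$. We obtain
$$\mathcal R_{e_1}\le C\{F^*(\tau_n-g_n)+\kappa^{-1}F^*(\sqrt\kappa\,g_n)+\ell\}.$$

For $f,f'\in\Phi_n$, the definition of $H_\gamma$ and (B.1) give
$$F^*(f)\le n_1\{\|f-f'\|_{(1)}^2+\gamma J(f')\}+C(1+\gamma^{-\nu}).$$
Let $g^\circ$ and $\lambda^\circ$ be the approximants of $g_0$ and $\lambda_0$, and let $\gamma^*=n^{-2m/(2m+p)}$. Projections are contractions, so Conditions S2–S3 give
$$\|g_n-g^\circ\|_{(1)}^2+\|g_n-\tau_n-\lambda^\circ\|_{(1)}^2+\|\tau_n-\tau_0\|_{(1)}^2\le C\gamma^*.$$
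Use $\gamma=(n_1b^2)^{-1/(1+\nu)}$ for $\tau_n-g_n$, and $\gamma=\gamma^*$ for $\sqrt\kappa\,g_n$. Since $\kappa n_1\asymp n$,
$$\mathcal R_{e_1}/n_1\le C\{\gamma^*+b^{2\nu/(1+\nu)}n_1^{-1/(1+\nu)}+\ell/n_1\}.$$
Lemma S2(iii) completes the proof. ∎
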